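\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\hypersetup{hidelinks}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of restricted conditional PAC validity in large language model routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zeng and Jing that a calibrated threshold router controls its risk on every sufficiently large set of a prespecified family.
The original proof combines a relative Vapnik--Chervonenkis inequality with three routing lemmas.
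Ours rests on one elementary fact: the Cauchy--Schwarz bound $P(v)P(1/v)\ge1$ remains almost true, uniformly over a class of positive functions $v$, when the first mean is replaced by a sample mean.
This fact follows from an exact averaging identity, with no binomial or sub-Gaussian estimate, and two choices of $v$ give the two assertions of the theorem.
The constants are explicit, the calibration slack may be reduced by the square root of the error level, and a third choice of $v$ recovers the near-oracle bound on expert usage.
\end{abstract}

\section{Introduction}

Large language models are costly to run, and many queries can be answered equally well by a cheaper model.
A router exploits this by choosing, for each input, between a fast model and an expert~\citep{ong2025}.
Probably approximately correct (PAC) reasoning calibrates this choice so that the resulting loss is controlled on average~\citep{zeng2025pac} or within groups~\citep{huang2026}.
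In the spirit of restricted conditional coverage in conformal prediction~\citep{barber2021}, \citet{zengjing} ask for control on every set of mass at least $\delta$ in a given family.
Their main finite-sample result, Theorem~2 of that paper, states that their {\bf RC-PAC Router} achieves this under a Vapnik--Chervonenkis (VC) condition.

Their proof, as outlined in their main text, passes from a relative VC inequality to a uniform two-sided estimate of conditional risks, and then to the router.
Most of the probabilistic work lies in the first step.
The classical proofs of relative VC inequalities need a lower bound on a binomial tail and a sub-Gaussian bound~\citep{anthony1993,cortes2019}.
The simplest proof we know is due to \citet{portier2026}, who replaces the binomial estimate by Jensen's inequality.
It uses a convexity lemma for the normalized deviation and a sub-Gaussian bound, and it treats the two tails and the sets missed by the sample separately.
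Other relevant tools include uniform convergence of empirical conditional measures~\citep{balsubramani2019}, exponential moments on a shadow sample~\citep{catoni2004}, and offset or shifted processes, which avoid normalizing the deviation~\citep{liang2015,zhivotovskiy2018}.

In this note, we first prove an {\bf empirical Cauchy--Schwarz inequality} in a few lines.
We then substitute two explicit weights into it, one for the number of calibration points in a set and one for the risk on that set.
This proves the theorem in full.
It needs no relative VC inequality, and no step that combines the errors of a numerator and a denominator.
The near-oracle theorem of \citet{zengjing} follows in the same way.

The ingredients have earlier sources.
The ghost sample and the counting of traces are due to \citet{vapnik1971}.
Our statistic is a product of two-point soft-rank e-values~\citep[Section~1.7]{ramdas2025}; see \citet{koning2023} and \citet{saha2024} for related tests of exchangeability.
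The closest argument we know is the treatment of empirically empty sets by \citet[Section~5.2]{portier2026}, which also combines Jensen's inequality with an exact average over exchanges and refines a bound of \citet{blumer1989}.
Our risk weight has the form of the betting factors of \citet{waudbysmith2024}.
What we add is that a single exact average, taken for general positive weights, suffices for the whole theorem.
Complete proofs appear in the Supplementary Material at the end of this note.

\section{PAC routing}
\label{sec:setup}

We use the setting and the router of \citet{zengjing}.
Fix an expert model $f$ and a fast model $\tilde f$ on an input space $\cX$, a loss $\ell$, a tolerance $\epsilon>0$, and a score $s:\cX\to\mathbb{R}$.
The indicator $L(x)=\ind\{\ell(\tilde f(x),f(x))>\epsilon\}$ marks the inputs on which the fast model fails.
A router $g:\cX\to\{0,1\}$ calls the expert when $g(x)=1$, so it errs at $x$ when $L(x)=1$ and $g(x)=0$.

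The calibration inputs $X_1,\dots,X_n$ are independent with law $P$, and $P_n$ is their empirical measure.
We write $P(v)$ and $P_n(v)$ for the two means of a function $v$, and $N(A)=nP_n(A)$.
Fix $\alpha,\delta,\gamma\in(0,1)$ and a nonempty family $\fX$ of measurable sets.
Call $A\in\fX$ \emph{admissible} if $P(A)\ge\delta$.

\begin{definition}[Restricted conditional PAC efficiency]
\label{def:restricted}
A router $g$ built from the calibration inputs is $(\epsilon,\alpha,\delta,\gamma,\fX)$-restricted conditional PAC efficient if, whatever $P$ is, with probability at least $1-\gamma$,
\[
P(L=1,\ g=0\mid A)\le\alpha\qquad\text{for all admissible }A.
\]
\end{definition}

\begin{remark}
Theorem~1 of \citet{zengjing} characterizes the pointwise analogue of this requirement.
It is immediate from the definitions: at a fixed $x$, the error event is empty if $L(x)=0$ and equals $\{g(x)=0\}$ if $L(x)=1$.
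\end{remark}

For $\tau\in[-\infty,\infty]$, put
\[
B_\tau=\{x:L(x)=1,\ s(x)<\tau\},\qquad
r(A,\tau)=P(B_\tau\mid A),\qquad
\hat r(A,\tau)=P_n(B_\tau\mid A),
\]
with $\hat r(A,\tau)=1$ when $N(A)=0$.
Given a slack $\eta>0$, say that $\tau\in\mathbb{R}$ is \emph{accepted} for $A$ if $\hat r(A,\tau)\le\alpha-\eta$.

\begin{definition}[RC-PAC Router]
\label{def:router}
Let
\[
\hat\tau(A)=\sup\{\tau:\tau\text{ is accepted for }A\},\qquad
\hat\tau(x)=\inf\{\hat\tau(A):x\in A\in\fX\},
\]
where either quantity is $-\infty$ if its defining set is empty.
The RC-PAC Router is $g_{\hat\tau}(x)=\ind\{s(x)\ge\hat\tau(x)\}$.
\end{definition}

The \emph{traces} of a class of sets on a finite set $F$ are the intersections of its members with $F$.
The class \emph{shatters} $F$ if every subset of $F$ is a trace, and its VC dimension is the largest size of a shattered set.
We write $d_s$ for the VC dimension of
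\[
\fX_s=\bigl\{A\cap\{s<t\}:A\in\fX,\ t\in\mathbb{R}\bigr\}.
\]
By Sauer's lemma~\citep{sauer1972}, a class of VC dimension $d$ has at most $(m+1)^d$ traces on $m$ points.
We recall its short proof at the end of the Supplementary Material.

\begin{remark}
We keep the convention of \citet{zengjing} that the suprema, infima, and routers that occur are measurable.
As usual in VC theory, this includes a supremum over a double sample, here $\sup_vW_v$ in the proof of Lemma~\ref{lem:cs}.
For our weights its measurability is automatic when $\fX$ is countable, since rational thresholds produce all traces.
\end{remark}

\section{An empirical Cauchy--Schwarz inequality}
\label{sec:cs}

Every positive function $v$ satisfies $P(v)P(1/v)\ge1$.
We first show that little is lost when one of the two means is empirical.

\begin{lemma}[Empirical Cauchy--Schwarz inequality]
\label{lem:cs}
Let $\cV$ be a nonempty class of measurable functions $v:\cX\to(0,\infty)$ with $P(1/v)<\infty$.
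Suppose that $\cV$ has at most $M$ distinct restrictions to any set of at most $2n$ points.
Then, with probability at least $1-\gamma$,
\[
P_n(v)\,P(1/v)\ge1-\frac2n\log\frac M\gamma\qquad\text{for all }v\in\cV.
\]
\end{lemma}

\begin{remark}
The proof rests on the identity $\frac{2p}{p+q}+\frac{2q}{p+q}=2$.
The lemma suits conditional statements because its error term has order $1/n$.
If $v=1$ outside $A$, the product differs from $1$ only through the part of $P$ and $P_n$ on $A$, so the effective sample size $nP(A)$ appears without any normalization.
\end{remark}

\section{Restricted conditional PAC routing}
\label{sec:restricted}

We now state the main theorem with explicit constants.

\begin{theorem}[Restricted conditional validity]
\label{thm:validity}
Suppose that $d_s<\infty$, and let $\kappa_n=d_s\log(en)+\log(4/\gamma)$.
If
\[
n\delta\ge48\kappa_n,\qquad \eta\ge8\sqrt{\frac{\alpha\kappa_n}{n\delta}},
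\]
then, for every $P$, with probability at least $1-\gamma$, all admissible sets $A$ satisfy
\[
N(A)\ge n\delta/2,\qquad P(L=1,\ g_{\hat\tau}=0\mid A)\le\alpha.
\]
In particular, the RC-PAC Router is $(\epsilon,\alpha,\delta,\gamma,\fX)$-restricted conditional PAC efficient.
\end{theorem}

\begin{remark}
Since $\alpha<1$, the choice $\eta=8\sqrt{\kappa_n/(n\delta)}$ is allowed.
This gives Theorem~2 of \citet{zengjing} with $c_{\mathrm{vc}}=48$ and $C_{\mathrm{vc}}=8$, and hence their group-conditional and fixed-radius special cases.
The constants are not optimized.
The additional factor $\sqrt\alpha$ is the usual gain from the small variance of a rare event.
It is useful because the router never calls the fast model unless $\eta\le\alpha$, a condition that now requires $n\delta$ of order $\kappa_n/\alpha$ in place of $\kappa_n/\alpha^2$.
\end{remark}

The count comes from the weight $v=1+\frac12\ind_A$.
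The risk bound comes from $v=1+\theta\ind_A(\ind_{B_\tau}-\alpha+\eta)$ with a small $\theta>0$.
For this weight, acceptance of $\tau$ gives $P_n(v)\le1$, whereas a true risk above $\alpha$ pushes $P(1/v)$ below $1$ by a definite amount.
Lemma~\ref{lem:cs} shows that the two cannot happen together.

Taking the reciprocal of a weight exchanges the roles of $P$ and $P_n$, and this yields the efficiency result, Theorem~3 of \citet{zengjing}.
To state it, let $\cX_\delta$ be the union of the admissible sets, and let $\tau^\star(A)=\sup\{\tau\in\mathbb{R}:r(A,\tau)\le\alpha\}$.
For $x\in\cX_\delta$, let $\tau^\star(x)$ and $\hat\tau_\delta(x)$ be the infima of $\tau^\star(A)$ and $\hat\tau(A)$ over the admissible sets containing $x$.
Set both to $-\infty$ outside $\cX_\delta$.
The oracle router is $g_{\tau^\star}(x)=\ind\{s(x)\ge\tau^\star(x)\}$.
Let $\mathcal S_n$ be the event that $\hat\tau(x)=\hat\tau_\delta(x)$ for $P$-almost every $x$.

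\begin{theorem}[Near-oracle expert usage]
\label{thm:oracle}
In the setting of Theorem~\ref{thm:validity}, let $\mathcal S_n$ have probability at least $1-\rho_n$.
Suppose that $\tau^\star(A)$ is finite for every admissible $A$ and that $\tau^\star(x)$ is finite almost everywhere on $\cX_\delta$.
Suppose also that, for some $\lambda,C_0,\beta,t_0>0$, all admissible $A$, and all $t\in[0,t_0]$,
\[
r\bigl(A,\tau^\star(A)-t\bigr)\le\alpha-\lambda t,\qquad
P\bigl\{x\in\cX_\delta:|s(x)-\tau^\star(x)|\le t\bigr\}\le C_0t^\beta.
\]
If $2\eta\le\min\{\alpha,\lambda t_0\}$, then, with probability at least $1-\gamma-\rho_n$, we have $0\le\tau^\star(x)-\hat\tau(x)\le2\eta/\lambda$ almost everywhere on $\cX_\delta$, and
\[
P(g_{\hat\tau})\le P(g_{\tau^\star})+C_0(2\eta/\lambda)^\beta.
\]
On $\mathcal S_n$, both routers call the expert almost everywhere outside $\cX_\delta$.
\end{theorem}

\begin{remark}
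\citet{zengjing} work on an event on which $|\hat r(A,\tau)-r(A,\tau)|\le\eta$ for all admissible $A$ and all $\tau$.
Neither theorem asserts this estimate, and we neither prove nor use it.
It is enough to compare the risks with fixed levels.
\end{remark}

\section{Conclusion}

We have derived the guarantees of the RC-PAC Router from one inequality for positive weights.
The router only asks whether an empirical conditional risk is at most a fixed level, and this is a linear constraint $P_n(v)\le1$.
An exact average over exchanges with a ghost sample turns that constraint into a lower bound on $P(1/v)$.
Validity, the bound on counts, and near-oracle expert usage then correspond to three choices of $v$.

\section*{Supplementary Material}

\subsection*{Proof of Lemma~\ref{lem:cs}}

Let $X_1',\dots,X_n'$ be an independent copy of the sample, and put
\[
W_v=\prod_{i=1}^n\frac{2v(X_i')}{v(X_i)+v(X_i')}.
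\]
Fix the $2n$ points.
Exchanging $X_i$ with $X_i'$ changes the $i$th factor from $y$ to $2-y$, so the average of $W_v$ over the $2^n$ patterns of exchanges is exactly $1$.
Bounding the supremum by the sum over the distinct restrictions of $\cV$ to these points, we see that the average of $\sup_vW_v$ is at most $M$.
Exchanges preserve the joint law, so $\E\sup_vW_v\le M$.

Let $\E'$ denote expectation over the copy alone.
By Markov's inequality, $\E'\sup_vW_v\le M/\gamma$ with probability at least $1-\gamma$.
On this event, apply $\log y\ge1-1/y$ to each factor of $W_v$ and use Jensen's inequality to get, for every $v\in\cV$,
\[
\log\frac M\gamma
\ge\log\E'W_v
\ge\E'\log W_v
\ge\frac12\sum_{i=1}^n\E'\Bigl(1-\frac{v(X_i)}{v(X_i')}\Bigr)
=\frac n2\bigl(1-P_n(v)P(1/v)\bigr).
\]
This is the assertion.\qed

\subsection*{Proof of Theorem~\ref{thm:validity}}

Put $a=\alpha-\eta$ and $\theta=\eta/(4\alpha)$.
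Let $\cV$ consist of the weights
\[
1+\tfrac12\ind_A
\qquad\text{and}\qquad
1+\theta\ind_A(\ind_{B_\tau}-a),
\qquad A\in\fX,\ \tau\in\mathbb{R}.
\]
Weights of the second kind are included only if $a\ge0$.
In that case $\theta\le1/4$, so they are at least $3/4$.

Because $L$ is fixed, the restriction of a weight of either kind to a finite set is determined by the traces of $A$ and $A\cap\{s<\tau\}$.
Both are traces of $\fX_s$, the first by taking a large threshold.
The assumption $n\delta\ge48\kappa_n$ gives $n\ge2$, so $2n+1\le en$, and Sauer's lemma allows $M=2(en)^{2d_s}$.
Then $\log(M/\gamma)\le2\kappa_n$.
By Lemma~\ref{lem:cs}, with probability at least $1-\gamma$,
\begin{equation}
P_n(v)\,P(1/v)\ge1-4\kappa_n/n\qquad\text{for all }v\in\cV.
\label{eq:event}
\end{equation}
Assume \eqref{eq:event}, and let $A$ be admissible.

\medskip\noindent\emph{The count.}
For $v=1+\frac12\ind_A$, inequality \eqref{eq:event} gives
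\[
1-\frac{4\kappa_n}{n}
\le\Bigl(1+\frac{P_n(A)}2\Bigr)\Bigl(1-\frac{P(A)}3\Bigr)
\le1+\frac{P_n(A)}2-\frac\delta3.
\]
Hence $N(A)\ge\frac23n\delta-8\kappa_n\ge n\delta/2$.

\medskip\noindent\emph{The risk.}
Suppose that $\tau$ is accepted for $A$, so that $0\le\hat r(A,\tau)\le a$, but that $r=r(A,\tau)>\alpha$.
Take $v=1+h$ with $h=\theta\ind_A(\ind_{B_\tau}-a)$.
Acceptance gives $P_n(v)\le1$.
Since $r>a\ge0$,
\[
P(h)=\theta P(A)(r-a),\qquad
P(h^2)=\theta^2P(A)(r-2ar+a^2)\le\theta^2P(A)\,r.
\]
Now $1/(1+h)=1-h+h^2/(1+h)\le1-h+2h^2$, and $(1-2\theta)\alpha-a=\eta/2$.
Therefore
\begin{equation}
P_n(v)\,P(1/v)\le P(1/v)\le1-\theta P(A)\bigl((1-2\theta)r-a\bigr)<1-\frac{\theta\delta\eta}2.
\label{eq:risk}
\end{equation}
As $\theta\delta\eta=\delta\eta^2/(4\alpha)\ge16\kappa_n/n$, this contradicts \eqref{eq:event}.
Thus $r(A,\tau)\le\alpha$ for every accepted $\tau$.

Letting accepted thresholds increase to $\hat\tau(A)$ gives $P(B_{\hat\tau(A)}\mid A)\le\alpha$, by continuity from below.
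If no threshold is accepted, the same bound holds because $B_{-\infty}=\emptyset$.
Finally, $\hat\tau(x)\le\hat\tau(A)$ for $x\in A$, so every point of $A$ at which the router errs lies in $B_{\hat\tau(A)}$.\qed

\subsection*{Proof of Theorem~\ref{thm:oracle}}

Keep the preceding notation, and put $b=\alpha-2\eta\ge0$.
Add to $\cV$ the reciprocals of the functions $w=1+\theta\ind_A(\ind_{B_\tau}-b)$.
We may take $M=3(en)^{2d_s}$, which still satisfies $\log(M/\gamma)\le2\kappa_n$.
Hence \eqref{eq:event}, with all its consequences above, holds for the enlarged class with probability at least $1-\gamma$.
We work on this event.

Let $A$ be admissible.
We claim that every $\tau\in\mathbb{R}$ with $r(A,\tau)\le b$ is accepted for $A$.
Such a $\tau$ has $P(w)\le1$.
If $\hat r=\hat r(A,\tau)>a$, then $(1-2\theta)\hat r-b>\eta-2\theta a\ge\eta/2$.
We repeat the computation in \eqref{eq:risk} with $P$ and $P_n$ exchanged and with $b$ in place of $a$.
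Since $P_n(A)\ge\delta/2$, it gives
\[
P(w)\,P_n(1/w)
\le1-\theta P_n(A)\bigl((1-2\theta)\hat r-b\bigr)
<1-\frac{\theta\delta\eta}4
\le1-\frac{4\kappa_n}n.
\]
This contradicts \eqref{eq:event} for $v=1/w$ and proves the claim.

Let $t=2\eta/\lambda\le t_0$.
By assumption $r(A,\tau^\star(A)-t)\le b$, so $\tau^\star(A)-t$ is accepted.
Every accepted threshold has risk at most $\alpha$, and thus $\tau^\star(A)-t\le\hat\tau(A)\le\tau^\star(A)$.
Taking infima over admissible sets gives
\[
\tau^\star(x)-t\le\hat\tau_\delta(x)\le\tau^\star(x),\qquad x\in\cX_\delta.
\]
On $\mathcal S_n$ we may replace $\hat\tau_\delta$ by $\hat\tau$ outside a null set, and both routers then call the expert outside $\cX_\delta$.
On $\cX_\delta$, apart from a null set, they differ only where $\tau^\star(x)-t\le s(x)<\tau^\star(x)$, which has mass at most $C_0t^\beta$.
The event \eqref{eq:event} and $\mathcal S_n$ hold together with probability at least $1-\gamma-\rho_n$.\qed

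\subsection*{Sauer's lemma}

We include the standard induction for completeness.
Let $T(m,d)$ be the largest size of a family of subsets of $m$ points that shatters no $d+1$ points, so that $T(m,0)=T(0,d)=1$.
For $m,d\ge1$, delete a point $z$ from every member of such a family.
At most $T(m-1,d)$ distinct sets remain.
Those that arise twice shatter no $d$ points, since otherwise the original family would shatter these points together with $z$.
By induction on $m$,
\[
T(m,d)\le T(m-1,d)+T(m-1,d-1)\le m^d+m^{d-1}\le(m+1)^d.
\]

\begin{thebibliography}{99}

\bibitem[Anthony and Shawe-Taylor(1993)]{anthony1993}
M.~Anthony and J.~Shawe-Taylor.
A result of Vapnik with applications.
\emph{Discrete Applied Mathematics}, 47:207--217, 1993.

\bibitem[Balsubramani et~al.(2019)]{balsubramani2019}
A.~Balsubramani, S.~Dasgupta, Y.~Freund, and S.~Moran.
An adaptive nearest neighbor rule for classification.
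arXiv:1905.12717, 2019.

\bibitem[Barber et~al.(2021)]{barber2021}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani.
The limits of distribution-free conditional predictive inference.
\emph{Information and Inference}, 10:455--482, 2021.

\bibitem[Blumer et~al.(1989)]{blumer1989}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36:929--965, 1989.

\bibitem[Catoni(2004)]{catoni2004}
O.~Catoni.
Improved Vapnik Cervonenkis bounds.
arXiv:math/0410280, 2004.

\bibitem[Cortes et~al.(2019)]{cortes2019}
C.~Cortes, S.~Greenberg, and M.~Mohri.
Relative deviation learning bounds and generalization with unbounded loss functions.
\emph{Annals of Mathematics and Artificial Intelligence}, 85:45--70, 2019.

\bibitem[Huang et~al.(2026)]{huang2026}
J.~Huang, H.~Zeng, B.~Jing, H.~Wei, and B.~An.
Conditional performance guarantee for large reasoning models.
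arXiv:2601.22790, 2026.

\bibitem[Koning(2023)]{koning2023}
N.~W. Koning.
Measuring evidence against exchangeability and group invariance with e-values.
arXiv:2310.01153, 2023.

\bibitem[Liang et~al.(2015)]{liang2015}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: localization through offset Rademacher complexity.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[Ong et~al.(2025)]{ong2025}
I.~Ong et~al.
RouteLLM: learning to route LLMs from preference data.
In \emph{International Conference on Learning Representations}, 2025.

\bibitem[Portier(2026)]{portier2026}
F.~Portier.
A uniform relative deviation inequality for VC-subgraph classes.
arXiv:2607.11719, version of November 2026.

\bibitem[Ramdas and Wang(2025)]{ramdas2025}
A.~Ramdas and R.~Wang.
\emph{Hypothesis Testing with E-values}.
2025. arXiv:2410.23614.

\bibitem[Saha and Ramdas(2024)]{saha2024}
A.~Saha and A.~Ramdas.
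Testing exchangeability by pairwise betting.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2024.

\bibitem[Sauer(1972)]{sauer1972}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem[Vapnik and Chervonenkis(1971)]{vapnik1971}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16:264--280, 1971.

\bibitem[Waudby-Smith and Ramdas(2024)]{waudbysmith2024}
I.~Waudby-Smith and A.~Ramdas.
Estimating means of bounded random variables by betting.
\emph{Journal of the Royal Statistical Society, Series B}, 86:1--27, 2024.

\bibitem[Zeng and Jing(2025)]{zengjing}
H.~Zeng and B.~Jing.
A note on conditional PAC-efficient reasoning in large language model routing.
arXiv:2512.03057, 2025.

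\bibitem[Zeng et~al.(2025)]{zeng2025pac}
H.~Zeng, J.~Huang, B.~Jing, H.~Wei, and B.~An.
PAC reasoning: controlling the performance loss for efficient reasoning.
arXiv:2510.09133, 2025.

\bibitem[Zhivotovskiy and Hanneke(2018)]{zhivotovskiy2018}
N.~Zhivotovskiy and S.~Hanneke.
Localization of VC classes: beyond local Rademacher complexities.
\emph{Theoretical Computer Science}, 742:27--49, 2018.

\end{thebibliography}

\end{document}
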